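# Retrieval Is No Substitute for Memory: A Near-Quadratic Token–Memory Tradeoff for Directed Path Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper shows that a bounded-attention chain of thought can print a directed $s$–$t$ path in $3m+2$ tokens with one retrieved token per step, keeping its whole trace in context. We prove that this product of tokens and memory is nearly optimal. Consider a randomized machine with $S$ bits of memory. In each step it retrieves the highest-scoring token of the raw edge list, under an arbitrary score that depends on its memory, and prints at most one vertex. To print an $s$–$t$ walk in order, it needs $T$ steps with $TS\ge m^2/2^{O(\sqrt{\log m\log\log m})}$, even when all in-degrees and out-degrees are at most two. Consequently, a constant-bandwidth BAPO-CoT over a polynomial-size alphabet that keeps its input and at most $w$ generated tokens needs $Tw\ge m^{2-o(1)}$ for this task. The same time–space bound holds for word RAMs with adjacency lists in both directions. The proof constructs graphs recursively, so that following an edge at one scale requires a long search at the next. The theorem concerns printing a certificate and gives no lower bound for the one-bit reachability decision.

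## 1 Introduction

A long chain of thought (CoT) consumes two resources: the tokens it generates and the context in which it keeps them. Sliding windows, eviction and summarization reduce the second. The prompt can stay available throughout, so a reasoner with good retrieval might recover discarded information cheaply.

The bounded-attention prefix oracle (BAPO) model makes this possibility precise (Schnabel et al., 2025; Tomlinson et al., 2026). In that model, Anonymous (2027) prints a directed path using at most $3m+2$ tokens, where $m$ is the number of edges. The construction combines predecessor search by score attention with a permanent record for every discovered vertex.

Score attention already defeats a classical memory lower bound. Sorting $n$ items requires time–space product $\Omega(n^2)$ on a general sequential machine (Beame, 1991). Repeated predecessor retrieval sorts them in $O(n)$ steps with $O(\log n)$ bits. We ask whether it can also replace the discovery records of a graph search.

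**Main result.** It cannot. Every machine with $S$ bits of memory and one top-one retrieval from the edge list per step needs

$$T\ \ge\ \frac{m^2}{S\cdot 2^{O(\sqrt{\log m\log\log m})}} \tag{1}$$

steps to print an $s$–$t$ walk, forward or backward, at no more than one vertex per step. The machine may be randomized and nonuniform. It may also start with $S$ bits of arbitrary advice about its input.

The hard graphs come from one operation. Take $R$ copies of a graph, order them secretly, and replace every edge by a path of polylogarithmic length. Add decoy edges from each copy to the preceding one. A walk that takes a decoy loses its progress in the current copy, and recognizing decoys requires long searches. The operation multiplies both the number of passages to be found and the cost of finding one by about $R$. It multiplies the size by only $R\cdot\mathrm{polylog}(m)$. Iterating gives the exponent two.

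**Contributions.**

(i) A mixing lemma shows that sparse, short fragments of randomly subdivided edges reveal almost nothing about their endpoints. Its error is multiplicative, so it applies to exponentially unlikely events.

(ii) A hiding lemma shows that $Rj$ adjacency probes rarely trace $j$ subdivided edges through the decoys, when the graph is sufficiently larger than the probe budget.

(iii) A further subdivision reduces arbitrary score attention to adjacency probes.

(iv) These steps give Equation (1), a token–context bound for BAPO-CoT, and a time–space bound for printing paths on word RAMs.

## 2 Related Work and Problem Provenance

### 2.1 CoT length

Amiri et al. (2025) and Tomlinson et al. (2026) prove reachability lower bounds that are linear in the input length, for hard-attention transformers and BAPOs respectively. Anonymous (2027) matches the BAPO bound and gives the path certificate in Theorem 16. Our question comes from that construction's reliance on persistent records. Li et al. (2026) simulate word RAMs by CoT with polylogarithmic overhead, also by keeping a log of memory writes.

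### 2.2 Reasoning with bounded context

Yang et al. (2025) and Brösamle and Eckstein (2026) simulate space-bounded computation with erased or summarized traces. Zhang (2026) compares reasoning architectures through their persistent memory. We bound how many additional tokens a smaller context forces on a specific task.

### 2.3 Time–space tradeoffs for graph search

The closest graph lower bounds concern the jumping automata of Cook and Rackoff (1980). Barnes and Edmonds (1998) prove $ST=\Omega(n^2/\log n)$ for directed reachability in that model. Edmonds, Poon and Achlioptas (1999) prove superpolynomial time for node-named jumping automata with space $n^{1-\varepsilon}$. These results apply even to decision, but the automata cannot access arbitrary vertices or follow edges backward. Our machines can do both.

For general machines, the decision bounds of Ajtai (2005) and Beame et al. (2003) are slightly superlinear and concern other problems. We know of no earlier published bound of the form $m^{1+\Omega(1)}$ for printing an arbitrary path on a general sequential machine.

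We borrow four ideas. Cutting a computation into segments and enumerating their initial states is the method of Borodin and Cook (1982). Recursive graph families underlie the jumping-automaton bounds of Cook and Rackoff and of Edmonds et al. Our counting arguments use switchings (McKay, 1981). Completing a chain once enough of it has been queried is familiar from indifferentiability proofs (Coron et al., 2016). Apart from standard binomial tail bounds, everything needed is proved below.

## 3 Model and Notation

### 3.1 Retrieval machines

An input is $x=e_1\cdots e_m\,s\,t$, where $e_i\in[m]^2$ and $s,t\in[m]$.

**Definition 1.** A *retrieval machine* with $S$ bits and $T$ steps has at most $2^S$ states at each step. Its initial state is an arbitrary function of $x$. Each state specifies a score $g(\text{token},\text{position})\in[0,1]$. A *retrieval* returns the input token of greatest positive score together with its position, breaking ties to the left. It returns $\perp$ if all scores are zero. The state and the result determine the next state and at most one vertex to append to a write-only output. A randomized machine is a distribution over such machines.

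The machine *succeeds* if its output is the vertex sequence of a directed $s$–$t$ walk, or the reverse of one.

**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $m$ and all integers $S\ge1$. There is a distribution on $m$-edge inputs, with in-degrees and out-degrees at most two and with $t$ reachable from $s$, on which every randomized $S$-bit retrieval machine with success probability at least $2^{-S}$ has*

$$T\ \ge\ \frac{m^2}{S\cdot2^{C\sqrt{\log m\log\log m}}}.$$

### 3.2 Parameters

Logarithms are binary. Put

$$\lambda=\lceil\log m\rceil,\quad Z=\lambda^3,\quad Y=\lambda^5,\quad X=3Y,\quad R=24\left\lceil2^{\sqrt{\lambda\log\lambda}}\right\rceil,\quad \eta=2^{-\lambda^2/3}. \tag{2}$$

Throughout, $m$ is sufficiently large. In particular, $R$ exceeds every fixed power of $\lambda$ that we use. The letter $N$ denotes an integer with $R^5\le N\le m$.

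## 4 A Mixing Lemma for Subdivided Edges

Consider *levels* $0,\dots,X$, each with $N$ vertices. A *bundle* consists of $X$ perfect matchings, where *layer* $\ell$ joins level $\ell-1$ to level $\ell$. It decomposes into $N$ paths, called *lanes*.

For a bijection $I$ from level $0$ to level $X$, let $P_I$ be uniform on the bundles whose lanes join each $u$ to $I(u)$. Let $P_{\rm free}$ be uniform on all bundles. Thus $P_{\rm free}$ is the average of the $P_I$.

A *constraint system* $H$ lists required edges and forbidden pairs. We also write $H$ for the event that a bundle satisfies it. A lane is *complete* if all its edges are required. A bijection *agrees* with $H$ if it joins the two ends of every complete lane.

**Definition 3.** A system is *tame* if it has at most $N/4$ complete lanes and, after their vertices are deleted, either the first $Y$ layers or the last $Y$ layers satisfy one of the following conditions.

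(A) They contain no forbidden pair, at most $N/16$ required edges, and no path of $Z$ required edges.

(B) They contain no required edge, and each vertex belongs to at most $N/100$ forbidden pairs in each layer.

**Lemma 4.** *Let $H$ be tame, with $k$ complete lanes, and let $I$ and $J$ agree with $H$. Then*

$$P_I(H)\le(1+\eta)P_J(H),\qquad P_I(H)\le(1+\eta)N^kP_{\rm free}(H). \tag{3}$$

*Proof.* The second inequality follows from the first by averaging over $J$, since a fraction $(N-k)!/N!\ge N^{-k}$ of all bijections agree with $H$.

For the first, delete the complete lanes. Fix matchings satisfying $H$ outside the $Y$ layers supplied by tameness. Each of $I$ and $J$ now prescribes the composition of the remaining $Y$ matchings. Let $\nu(K)$ count the choices of those matchings that satisfy $H$ and have composition $K$. We show that

$$\nu(K')\ge(1-2^{-\lambda^2/2})\,\nu(K) \tag{4}$$

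whenever $K'$ is obtained by exchanging the ends of two lanes $u,u'$. Here lanes are named by their starting vertices. Any two compositions differ by at most $N\le2^\lambda$ exchanges, so (4) suffices.

Call a layer *open* if neither lane uses a required edge there and neither of the two crossed pairs is forbidden. Cross the lanes at their first open layer. That layer remains the first open one, so this is an injection into the configurations with composition $K'$. It remains to bound the fraction of configurations with composition $K$ that have no open layer.

*Case (A).* A *fragment* is a maximal nonempty path of required edges within the $Y$ layers. It is *interior* if it uses neither the first nor the last of them. If no layer is open, the two lanes contain at least $Y/Z=\lambda^2$ fragments. One of the lanes then contains at least $r=\lceil\lambda^2/4\rceil$ interior fragments.

Suppose lane $u$ contains specified interior fragments $f_1,\dots,f_r$. The edges entering and leaving $f_r$ are not required. At least $N/2$ other lanes also use nonrequired edges in both of those layers. Exchange $f_r$ with the corresponding portion of any such lane. This preserves $H$ and $K$, and leaves $f_1,\dots,f_{r-1}$ on $u$. The exchange can be undone uniquely, by finding the lane that now contains $f_r$.

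By induction, the fraction of configurations in which $u$ contains all $r$ fragments is at most $(2/N)^r$. The same holds for $u'$. There are at most $N/16$ fragments, so the fraction with no open layer is at most $2\cdot8^{-r}\le2^{-\lambda^2/2}$.

*Case (B).* Consider the layers $\ell=3,6,\dots$ with $\ell<Y$. Suppose the first $r$ of them are not open, and let $\ell$ be the $r$th. Exchange the two vertices of $u$ at levels $\ell-1,\ell$ with those of a lane $v\notin\{u,u'\}$. This creates four new edges. At least $3N/4-2-4N/100\ge N/2$ choices of $v$ make all four permissible. The exchange preserves $K$, and the first $r-1$ chosen layers remain nonopen.

To undo the exchange, one must choose a lane whose edge in layer $\ell$ forms a forbidden crossed pair with the edge of $u'$. There are at most $2N/100$ such lanes. Each additional nonopen layer therefore reduces the count by a factor of at least $25$. The fraction with no open layer is at most $25^{-(Y/3-1)}\le2^{-\lambda^2/2}$. □

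An *inspection* is a deterministic adaptive procedure that reveals edges of a bundle and tests whether given pairs are edges. It works in rounds and records its observations as a constraint system. It is *orderly* if:

- it has at most $2^{3\lambda}$ rounds;
- its system is tame after each round; and
- each round either cannot complete a lane, or reveals exactly the lane through a vertex of level $0$ or $X$ chosen before the round.

**Lemma 5.** *For every orderly inspection there is a randomized simulator with query access to $I$ and $I^{-1}$. It makes one query for each completed lane, at an end of that lane. For every $I$, it produces each transcript with at least half of that transcript's probability under $P_I$.*

*Proof.* The simulator keeps the lexicographically first bijection $J$ consistent with its queries. Before a completing round, it queries the chosen end and updates $J$. It samples the outcome of each round from $P_J(\,\cdot\mid H)$, where $H$ is the current system. Lemma 4 ensures that $P_J(H)$ stays positive when $J$ is updated.

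Consider a round from $H$ to $H'$ in a transcript that is possible under $P_I$. Both $I$ and $J$ agree with both systems. Hence

$$\frac{P_I(H')}{P_I(H)}\le(1+\eta)^2\,\frac{P_J(H')}{P_J(H)}.$$

The product of these factors over $2^{3\lambda}$ rounds is at most two. □

## 5 The Recursive Maze

### 5.1 Mazes and probes

A *frame* is a set of named vertices, each with one or two in-ports and one or two out-ports. It has *size* $N$ if there are $N$ ports of each direction. It is *balanced* if every pair of in-degree and out-degree that occurs is shared by at least $N/R^2$ vertices.

A *wiring* is a bijection from out-ports to in-ports. It defines a directed multigraph with $N$ edges. A *probe* names a port of either direction and returns its partner. The corresponding edge is then *seen*.

**Definition 6.** A *maze with $B$ corridors* is a random wiring of a fixed frame, together with a distinguished edge $t\to s$, called the *gate*, and $B$ nonempty directed paths, called *corridors*. The corridors are edge-disjoint and avoid the gate. In every outcome, $t$ is reachable from $s$, and every $s$–$t$ walk contains each corridor as a consecutive subwalk.

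The maze is *$(q,\varepsilon)$-opaque* if every algorithm making at most $q$ probes sees all edges of some corridor with probability at most $\varepsilon$.

These algorithms have unlimited memory. By averaging, it does not matter whether they are randomized.

### 5.2 Amplification

Start with a maze on a balanced frame of size $N$. Call $1,\dots,R$ *ranks*, and call those in $(R/3,2R/3]$ *middle ranks*. All random choices below are independent.

1. **Copies.** For each rank, take a copy of the frame. Its vertices are *junctions*. Join its out-ports to its in-ports by a bundle. The vertices at levels $1,\dots,X-1$ are *lane vertices*, and the bundle's edges are *real*.

2. **Bundles.** For each middle rank $i$, sample a maze with wiring $I_i$ and gate $t_i\to s_i$, and draw the bundle from $P_{I_i}$. For every other rank, draw it from $P_{\rm free}$.

3. **Decoys.** For $2\le i\le R$ and $1\le\ell\le X-2$, add a uniform perfect matching from level $\ell$ of rank $i$ to level $\ell+1$ of rank $i-1$. These edges are *decoys*.

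4. **Names.** Group lane vertices by level and junctions by degree pair. Split each group into three *classes*: rank $1$, rank $R$, and all other ranks. Give each class a fixed set of names and assign them by a uniform bijection. At each lane vertex, order the ports of each direction uniformly. Call the resulting graph $G$.

5. **Concatenation.** Let $u_i\to s_i$ be the last edge of the lane that replaces the gate of middle rank $i$. Redirect it to the port of $s_{i+1}$ used by $u_{i+1}\to s_{i+1}$, cyclically among the middle ranks. The edge from the highest middle rank to the lowest is the new gate.

The new corridors are the subdivided corridors of all middle ranks.

**Lemma 7.** *The result is a maze with $RB/3$ corridors on a balanced frame of size between $RN$ and $2XRN$.*

*Proof.* Vertices in one class have the same degrees, so the frame is fixed. Its size is $RXN+(R-1)(X-2)N$. Each of the four degree pairs occurs at $N$ or more lane vertices. Since $2X\le R$, the frame is balanced.

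To reach the new $t$ from the new $s$, traverse the middle ranks in increasing order. In rank $i$, follow a subdivided simple $s_i$–$t_i$ path and then the lane of the old gate.

Now take any $s$–$t$ walk, truncated at its first visit to $t$. Rank increases only along the edges $u_i\to s_{i+1}$. The walk therefore visits every $u_i$, and it first does so before visiting any rank above $i$.

Consider its last entry into rank $i$ before that visit, counting the start of the walk as an entry. This entry is at $s_i$. From there to $u_i$, the walk uses only real edges of rank $i$, because a decoy would leave the rank. This portion is a subdivided $s_i$–$t_i$ walk followed by the old gate's lane. It contains every corridor of rank $i$ consecutively. □

## 6 Hiding the Lanes

Let $G_{\rm free}$ be the graph produced by steps 1–4 when every bundle is drawn from $P_{\rm free}$. A lane is *exposed* once $Z$ consecutive edges of it have been seen.

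**Lemma 8.** *Let $j\ge1$ be an integer, and suppose $N\ge R^5j$ and $2XRN\le m$. An algorithm making at most $q=Rj$ probes to $G_{\rm free}$ exposes at least $j$ lanes of middle rank with probability at most $2\cdot2^{-4\lambda j}$.*

*Proof.* We may assume that the algorithm is deterministic and that each probe reveals a new edge.

*Step 1: few cycles.* Call a probe a *repeat* if its answer belongs to the probed vertex or to an endpoint of an earlier seen edge. Condition on the naming, the port orders and the history. The answer is uniform among at least $N-q$ ports, of which at most $6q$ make a repeat. Each probe is therefore a repeat with conditional probability at most $12q/N$.

Put $y=4\lambda j$. The probability of at least $y$ repeats is at most

$$\left(\frac{12e\,q^2}{Ny}\right)^y\le2^{-4\lambda j}. \tag{5}$$

Fix a transcript $F$ with fewer repeats. Deleting its repeat edges leaves a forest, with directions ignored. Root each tree, and classify its edges by depth modulo $R/8$. Delete the smallest class, which has at most $8j$ edges. Make these choices by a fixed rule.

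Let $W(F)\subseteq[q]$ be the set of steps whose edges were deleted, and let $F'$ be the remaining forest. Then $|W(F)|\le5\lambda j$. Every vertex of $F'$ is within distance $R/8$ of the top vertex of its component.

*Step 2: labelings are nearly equally likely.* A *labeling* of $F'$ assigns a rank to each vertex and a role, real or decoy, to each edge. It is *consistent* if:

- each rank is permitted by the vertex's class;
- real edges preserve rank, and decoys lower it by one;
- edges incident with junctions are real; and
- two edges between lane vertices that share a tail, or share a head, have different roles.

For a consistent labeling $\omega$, the probability that $F'\subseteq G_{\rm free}$ with true labeling $\omega$ is a product of three factors.

The first factor is the probability of the ranks. Classes of rank $1$ or $R$ contribute one. Any other class has some number $n_0\ge N/R^2$ of vertices of each rank. If $\omega$ gives rank $i$ to $a_i$ of its names, that class contributes

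$$\frac{\prod_i(n_0)_{a_i}}{((R-2)n_0)_{\sum_i a_i}},$$

where $(n)_a$ is the falling factorial. The denominator does not depend on $\omega$. We have $e^{-a^2/n}\le(n)_a/n^a\le1$ for $a\le n/2$, and $F'$ has at most $2q$ vertices. So the first factor varies with $\omega$ by a ratio of at most $e^{4q^2R^2/N}$.

The second factor is the probability of the port roles. It contains one factor $1/2$ for each side of a lane vertex that has two ports, at least one of which is used by $F'$. It does not depend on $\omega$.

The third factor is the probability of the edges. A matching with $a$ specified edges contributes $1/(N)_a$. This factor varies by a ratio of at most $e^{q^2/N}$.

Since $q^2R^2/N\le j$, any two consistent labelings have probabilities within a factor $e^{5j}$ of each other.

*Step 3: few labelings have long real paths.* Suppose $j$ middle lanes are exposed. Each supplies a path of at least $Z-1$ real edges between lane vertices, and these paths are vertex-disjoint. After the deletions they form $p\le6\lambda j$ nonempty paths in $F'$. Their total number of edges $E$ satisfies

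$$E-p\ \ge\ j(Z-2-10\lambda)\ \ge\ j\lambda^3/2. \tag{6}$$

Call a labeling *bad* if it has such a system: at most $6\lambda j$ vertex-disjoint directed real paths on lane vertices of middle rank, with $E-p\ge j\lambda^3/2$.

Group the edges of $F'$ between lane vertices into *zigzags*, taking the transitive closure of sharing a tail or sharing a head. Each zigzag is an undirected path and has exactly two alternating assignments of roles.

Fix the rank of the top vertex of every component. Call a component *central* if this rank lies in $[R/6,5R/6]$. Also fix the entire labeling of every noncentral component, and assume that some consistent labeling extends these choices.

All vertices of middle rank lie in central components. In a central component, every choice of alternating roles keeps all ranks in $[R/24,23R/24]$. The consistent extensions therefore correspond exactly to one free bit for each zigzag in a central component.

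A path system with $E$ edges and $p$ paths meets at least $E-p$ zigzags. To see this, split each vertex into an incoming half and an outgoing half joined by a link, and then contract each zigzag. The result is still a forest. The $E-p$ interior vertices of the paths give distinct links in it, and these links join zigzags met by the paths. A forest with that many edges has at least that many vertices.

A fixed system is thus real in at most a fraction $2^{-j\lambda^3/2}$ of the extensions. A path in a forest is determined by its endpoints, so there are at most $(2^{2\lambda}+1)^{6\lambda j}\le2^{13\lambda^2j}$ systems. Together with Step 2, this gives

$$\Pr[F\text{ occurs and }j\text{ middle lanes are exposed}]\ \le\ e^{5j}\,2^{13\lambda^2j-j\lambda^3/2}\,\Pr[F'\subseteq G_{\rm free}]. \tag{7}$$

*Step 4: summing over transcripts.* Fix a graph and a set $W$ of steps. At most $2^{\lambda|W|}$ transcripts agree with that graph at every step outside $W$, because the answers at the steps in $W$ determine the transcript. Summing over all $W$ of size at most $5\lambda j$ gives

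$$\sum_F\Pr[F'\subseteq G_{\rm free}]\le(q2^\lambda+1)^{5\lambda j}\le2^{11\lambda^2j}.$$

The sum of (7) over all transcripts with fewer than $y$ repeats is therefore at most $2^{25\lambda^2j-j\lambda^3/2}\le2^{-4\lambda j}$. Adding (5) proves the lemma. □

## 7 Amplifying Opacity

**Theorem 9.** *Suppose a maze on a balanced frame of size $N$ is $(j,\varepsilon)$-opaque, where $j\ge1$ is an integer, $N\ge R^5j$ and $2XRN\le m$. Its amplification is $(Rj,\varepsilon')$-opaque, with*

$$\varepsilon'=m^R\left(2^{-j}+2R\varepsilon\right). \tag{8}$$

*Proof.* First consider a deterministic algorithm making $Rj$ probes to the graph $G$ of step 4. We monitor each middle bundle as follows.

A probe to a real edge starts a round and records that edge as required. Suppose it exposes a lane that is not yet complete. In the same round, reveal the lane from that edge to the nearer end of the bundle. In the next round, reveal the rest of the lane. The algorithm is not shown these additional edges. Stop when $j$ lanes have been completed in total.

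Each bundle's system is tame after every round. Before an exposure, every required path outside the complete lanes has fewer than $Z$ edges. Extending the exposed path to the nearer end leaves the opposite third of the bundle untouched, since $X/2+Z<2Y$. Condition (A) holds there because $Rj\le N/16$. In particular, that round cannot complete a lane.

*Many exposures are unlikely.* Fix the sampled mazes and all randomness other than the middle bundles. The probability of a monitored transcript is the product of the probabilities of its constraint systems, one for each middle bundle. If it has $j$ complete lanes in total, Lemma 4 bounds this product by $(1+\eta)^RN^j$ times the corresponding product for free bundles. Sum over transcripts, average over the fixed randomness, and apply Lemma 8:

$$\Pr_G[\text{at least }j\text{ middle lanes are exposed}]\le2N^j\cdot2\cdot2^{-4\lambda j}\le2^{-j}. \tag{9}$$

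*Few exposures rarely reveal a corridor.* Fix a middle rank $i$, and fix all randomness except its maze and its bundle. The monitoring is then an orderly inspection of that bundle, with at most $j$ completed lanes. Lemma 5 turns it into a randomized algorithm making at most $j$ probes to $I_i$.

Suppose the original algorithm exposes fewer than $j$ middle lanes and sees a whole corridor of rank $i$. Every lane of that corridor is then complete. On the same transcript, the simulator probes every edge of the underlying corridor. By opacity, this event has probability at most $2\varepsilon$.

Taking a union bound over the ranks and adding (9), we find that any algorithm making $Rj$ probes sees a corridor of $G$ with probability at most $2^{-j}+2R\varepsilon$.

*Concatenation.* There are at most $m^R$ possible lists of the edges created in step 5. For each fixed list, an algorithm for the concatenated graph defines an algorithm for $G$: answer probes at listed ports from the list, and pass all other probes to $G$. Stop if the answers are inconsistent. For the true list, the two executions coincide, and no corridor edge is on that list. A union bound over the lists gives (8). □

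## 8 From Probes to Score Attention

Turn a maze of size $N$, with $XN\le m$, into an input as follows. Replace its wiring $I$ by a bundle drawn from $P_I$, without decoys. Give the vertices fixed names in $[m]$, and list the edges in a fixed order of their out-ports. Pad to $m$ edges with self-loops on distinct unused vertices, and append $s,t$. Enough names exist because every vertex has an outgoing edge.

The resulting graph has no parallel edges, and its in-degrees and out-degrees are at most two. Every $s$–$t$ walk contains each subdivided corridor consecutively.

**Lemma 10.** *Suppose the maze is $(3000q,\varepsilon)$-opaque and $3000q\le N/4$. An algorithm with unlimited memory that makes $q$ retrievals from the edge list retrieves every edge of some subdivided corridor with probability at most $e^{-q}+2\varepsilon$.*

*Proof.* Assume the algorithm is deterministic. Each possible bundle edge determines a token and a position. To answer a retrieval, scan the candidates of positive score in order of priority, and stop at the first one present. Padding tokens are known.

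The status of a pair is also known if it was tested earlier or if one of its vertices lies on a complete lane. Otherwise, spend a round testing it.

- If the test is positive, reveal its lane to the nearer end in the same round. Complete the lane in the next round.
- If the test is negative, record the pair as forbidden. Whenever a vertex outside the complete lanes reaches $\lfloor N/100\rfloor$ forbidden pairs in one layer, reveal its lane to the nearer end and then complete it, using two further rounds.

Stop after $12qN$ tests. Each positive test ends a retrieval, and each negative test increases two counters. The number of completed lanes is therefore at most

$$q+\frac{24qN}{\lfloor N/100\rfloor}\le3000q.$$

After every round, condition (B) holds in the first or last third of the bundle. The inspection is orderly.

Every retrieved bundle edge lies on a complete lane. By Lemma 5 and opacity, the probability of retrieving a whole corridor before the inspection stops is at most $2\varepsilon$.

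It remains to bound the probability of reaching $12qN$ tests. We claim that each test is positive with conditional probability at least $1/(3N)$. Let $H$ be the current system and $(u,v)$ the tested pair.

Under $P_{\rm free}(\,\cdot\mid H)$, its layer is a uniform matching of $N'\ge3N/4$ remaining vertices per side that avoids the forbidden pairs. Take such a matching without $(u,v)$, and suppose it contains $(u,v_1)$ and $(u_1,v)$. At least $N'-2-2N/100\ge N'/2$ of its other edges $(u_2,v_2)$ allow these three edges to be replaced by

$$(u,v),\qquad(u_1,v_2),\qquad(u_2,v_1).$$

Each resulting matching arises in at most $N'^2$ ways. Hence $(u,v)$ has conditional probability at least $1/(2N'+1)$ in the free bundle.

Both $H$ and $H$ with $(u,v)$ required are tame, and they have the same complete lanes. Apply the first inequality of Lemma 4 to each, and average over the bijections that agree with them. The conditional probability under $P_I$ is at least $(1+\eta)^{-2}/(2N+1)\ge1/(3N)$, as claimed.

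At most $q$ tests are positive. The probability of reaching $12qN$ tests is thus at most $\Pr[\mathrm{Bin}(12qN,1/(3N))\le q]\le e^{-q}$. □

## 9 Token–Memory Complexity

*Proof of Theorem 2.* If $XR^7S>m$, use a directed cycle on $m$ vertices, with $t$ the predecessor of $s$. Printing a walk takes at least $m$ steps, which proves the bound for a suitable $C$.

Otherwise, let $c\ge0$ be the largest integer with

$$X(2XR)^cR^7S\le m. \tag{10}$$

Then $c\le\lambda/\log R\le\sqrt{\lambda/\log\lambda}$.

*The distribution.* Put $q_0=R^2S$. Begin with a directed cycle of size $N_0=R^5q_0$. One edge is the gate, and the others form a single corridor. This maze is balanced. It is $(q_0,0)$-opaque because its corridor has more than $q_0$ edges.

Amplify it $c$ times. After $k$ amplifications, write $q_k=R^kq_0$. Lemma 7 gives

$$R^5q_k\le N_k\le(2XR)^kN_0,$$

so the hypotheses of Theorem 9 hold at each stage. Induction in (8) shows that the maze is $(q_k,\varepsilon_k)$-opaque, with $\varepsilon_k\le m^{2Rk}2^{-q_0}$. The final maze has

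$$B=(R/3)^c\text{ corridors},\qquad \varepsilon_c\le2^{-R^2S/2}.$$

Convert it to an input as in Section 8, and put $q=\lfloor q_c/3000\rfloor$.

*Segments.* Fix the machine's randomness, and suppose $T\le B\lfloor q/3\rfloor$. Divide the computation into at most $B$ segments of at most $\lfloor q/3\rfloor$ steps each.

A successful output contains all $B$ subdivided corridors as consecutive blocks, and these blocks share no edge. At most $B-1$ consecutive pairs of printed vertices are separated by a segment boundary. Some corridor is therefore printed entirely within one segment.

Fix a segment, a starting state and values for $s,t$. Run the segment from that state, treating the last two input tokens as having the fixed values. Then, for each consecutive printed pair $u,v$, make retrievals for the tokens $(u,v)$ and $(v,u)$. This algorithm makes at most $q$ retrievals from the edge list. If the segment prints a corridor in either direction, the algorithm retrieves all of that corridor's edges.

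By Lemma 10 and a union bound, the machine succeeds with probability at most

$$B\cdot2^S\cdot m^2\left(e^{-q}+2\varepsilon_c\right)<2^{-S},$$

since $B\le m$ and $q\ge R^2S/4000$. The union bound includes every initial state, so it also covers the advice. Averaging over the randomness gives the same bound for randomized machines.

*The resulting time.* A machine with success probability at least $2^{-S}$ must therefore have

$$T>B\lfloor q/3\rfloor\ge\frac{R^{2c+2}S}{10^4\cdot3^c}.$$

The maximality of $c$ gives $R^c>m/\bigl(X(2X)^{c+1}R^8S\bigr)$. Hence

$$T\ge\frac{m^2}{S\cdot10^4\cdot3^cX^2(2X)^{2c+2}R^{14}}.$$

Apart from $S$, the denominator has logarithm $O(c\log\lambda+\log R)=O(\sqrt{\lambda\log\lambda})$. □

### 9.1 BAPO-CoT with bounded context

At every split of its context, an $(a,b)$-BAPO computes the next token from the split position, the suffix, an $a$-bit summary of the prefix, and up to $b$ top-scoring prefix tokens. Scores may depend on the whole suffix.

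An execution *retains $w$ tokens* if its context always consists of the input $x$ followed by a string $z$ of length at most $w$. After each step, $z$ may be rewritten by any function of $z$, the new token and the step number. This includes sliding windows, eviction and summarization. Each generated token appends at most one vertex to the output, by a fixed decoding.

**Corollary 11.** *Suppose an $(a,b)$-BAPO-CoT over an alphabet of size $m^{O(1)}$ retains $w\ge1$ tokens. If it prints an $s$–$t$ walk, forward or backward, within $T$ generated tokens on every reachable $m$-edge input, then*

$$(b+1)\,T\,\bigl(a+(w+b)\log m\bigr)\ \ge\ \frac{m^2}{2^{O(\sqrt{\log m\log\log m})}}. \tag{11}$$

*For constant bandwidths, $Tw\ge m^{2-o(1)}$. Self-consistency is not required.*

*Proof.* Always split immediately after the edge list. The prefix summary never changes and can be placed in the initial state. A valid attended set is obtained by $b$ retrievals, each of which assigns score zero to the positions already selected. One further step produces the token.

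The state holds the summary, $s$, $t$, the retained string and the selected tokens. This takes $O(a+(w+b)\log m)$ bits. Apply Theorem 2. □

The certificate of Anonymous (2027, Theorem 16) prints a path backward with $(a,b)=(0,1)$ and $T,w\le3m+2$. The least possible product $Tw$ at constant bandwidth is therefore $m^{2-o(1)}$.

### 9.2 Word RAMs

**Corollary 12.** *Consider a bounded-error randomized word RAM with $S\ge\log m$ bits of working memory and write-only output. Give it read-only access to sorted in-adjacency and out-adjacency lists and to the adjacency matrix. Printing an $s$–$t$ walk in order, in digraphs with $m$ edges and in-degrees and out-degrees at most two, requires $TS\ge m^{2-o(1)}$.*

*Proof.* Reading a list entry, a list length or a matrix entry takes at most two retrievals. The retrieval machine stores the RAM's configuration and $O(\log m)$ additional bits. Apply Theorem 2. □

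In particular, the bound applies to printing a simple path or a shortest path.

## 10 Discussion

### 10.1 Why the exponent is two

One amplification multiplies the number of corridors by $R/3$ and the probe budget they withstand by $R$. The memory bound lets us analyze each segment separately, so the two factors multiply in the running time. Lemma 4 makes the recursion possible. A machine sees many real edges at the outermost scale, but only its few exposed lanes count as probes to the graph underneath.

### 10.2 Interpretation for LLM reasoning systems

In this model, keeping the prompt and retrieving from it perfectly does not make the trace disposable. A certificate produced in $m^{1+o(1)}$ tokens needs $m^{1-o(1)}$ retained tokens. Retaining only $m^\alpha$ tokens, for fixed $\alpha<1$, forces $m^{2-\alpha-o(1)}$ generated tokens under every rewriting rule allowed in Section 9.1.

### 10.3 Limitations

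The proof uses the order of the printed walk. It gives no bound for deciding reachability or for printing the edges of a path in arbitrary order. The hard graphs are directed and contain cycles.

Retrieval selects individual input tokens. Softmax averages, and input representations with more than $S$ bits of additional contextual information, are outside the model.

The product bound is optimal up to $m^{o(1)}$, but we do not claim a matching algorithm for each smaller memory size. The true running time there may be much larger.
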